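# Six Reasoning Patterns Characterize Motivated Decisions in Finite Bayesian Games under Well-Distinguishing Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reasoning patterns use the graph of a game to explain why an agent might care about a decision. Four patterns are known for common-knowledge games, and Antos and Pfeffer state that four also suffice in Bayesian games without a common prior. We give a counterexample to that statement and replace it with an exact characterization. We consider finite games whose subjective models can be combined without cycles, and *well-distinguishing* (WD) strategies, which ignore observations that do not matter.

Every motivated decision has one of six patterns: revised forms of the known four, *forgery*, or *reputation*. None can be omitted. Conversely, for all beliefs and almost all probability and payoff tables, a single WD profile motivates every decision that has a pattern. If an observation matters only when it changes the payoff differences between actions, the converse also holds in a Bayes-Nash equilibrium of some game with the same graphs and beliefs. For independent beliefs, detecting a pattern is NP-complete, but takes polynomial time when the number of agents is fixed.

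**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Theory

**Keywords:** reasoning patterns, Bayesian games, influence diagrams, Bayes-Nash equilibrium

## 1. INTRODUCTION

Agents that share an environment need not share a model of it. One may trust a source of information that another knows to be corrupt, and neither may be sure what the other wants. Solving such games is expensive, and a solution says little about why an action is worth taking. It is therefore useful to know, before any payoffs are specified, which decisions deserve thought and for what reason.

Consider a seller in an online market. If she can write her own reviews, and buyers believe that reviews come from customers, she has a reason to write them that exists in neither party's model alone. If buyers are unsure what kind of seller she is, even a costless first message may matter, because they use it to predict her later conduct.

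Pfeffer and Gal [14] classified the reasons for caring about a decision when all agents share one model. Antos and Pfeffer [3] carried their four patterns over to Bayesian games described by several *blocks*, or subjective models. The main theorem of [3] says that, under WD strategies, every motivated decision has one of the four. It gives no converse and, as we shall see, it needs correction. For finite games whose blocks can be combined without cycles, we prove the following.

- Six patterns cover every decision motivated under WD play, and each is needed. For almost all tables, one WD profile motivates all decisions that have a pattern (Theorem 1). Beliefs may be inconsistent or correlated, and perfect recall is not required.
- Under the stricter of two readings of WD, the same decisions are motivated in a WD equilibrium of a suitable game. With perfect recall, every game has an equilibrium that is uniform at all other decisions (Theorem 2).
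- With independent beliefs, detecting a pattern is NP-complete already for two blocks, and polynomial for a fixed number of agents (Theorem 3).

We begin by recalling the four patterns and the block representation, and give the counterexample. We then determine which observations WD agents can use, and prove the characterization. Equilibria and computation come last.

### Related Work

The closest results are [3] and [14]. For a single diagram, [14] also proves a converse: a decision with a pattern is motivated for some parameter values. Our converse covers any number of blocks, almost all parameters, and all decisions at once. A polynomial algorithm for a single diagram appears in [1]. It builds on the removal of ignorable observations by Milch and Koller [13], from which we take the idea of defining usable observations by a fixed point. Other graphical models of differing beliefs appear in [6, 8], and a complete criterion for the value of information in soluble single-agent diagrams appears in [17].

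An agent who is unsure of the others' blocks faces a mixture of Bayesian networks. Our two lemmas are thus related to context-specific independence [5] and to the mixture graphs of Saeed, Panigrahi and Uhler [15]. Here the mixing weights are fixed and some components share tables, so we prove what we need directly. Context-specific edges are known to make causal identification NP-hard [16].

We also borrow several techniques. The passage from one witness to almost all parameters follows Meek [12]. The equilibrium proofs use logit responses [11] and twin networks [4], and the hardness proof adapts the forbidden-pairs reduction of [7]. Reputation is a classical economic idea [10]; our contribution is its place in the classification.

## 2. THE FOUR KNOWN PATTERNS

A multi-agent influence diagram (MAID) [9] is a directed acyclic graph of chance, decision and utility nodes. Each decision or utility node has an owner, and utility nodes have no children. The parents of a decision are what its owner observes. An agent's payoff is the sum of her utility nodes. She has *perfect recall* if her decisions can be ordered so that each observes the earlier ones and their parents. Blocking of paths is meant in the usual sense of d-separation.

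The patterns of [14] describe four ways in which an action can pay off:

1. **Direct effect:** it reaches the agent's utility with no further decision involved.
2. **Manipulation:** it alters a responder's payoffs, and so his choice.
3. **Signaling:** it passes on something the agent has observed and the responder cares about.
4. **Revealing-denying:** it governs how much the responder learns from another source.

## 3. BAYESIAN GAMES IN BLOCK FORM

We use the representation of [2, 3]. A **frame** has a finite set $N$ of agents and a finite set $B$ of blocks. Each block is a MAID graph, and only the edges vary between blocks. A **type** $(i,b)$ is an agent placed in a block. Her belief $p_i^b$ is a distribution over assignments $t\in B^N$ with $t_i=b$. The assignments of positive probability are her **scenarios**. The belief is *independent* if it is the product of its marginals $p_{ij}^b$.

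A **game** on the frame gives each chance or decision node a finite domain with at least two values, common to all blocks. It also gives each block its own chance and utility tables. A **profile** gives each decision $d$, in each block $b$, a randomized rule whose inputs are the parents $\mathrm{Pa}_b(d)$. A **link** is a triple $(b,d,v)$ with $v\in \mathrm{Pa}_b(d)$. The profile *uses* the link if that rule depends on $v$.

Type $(i,b)$ evaluates a profile by drawing a scenario $t$ and taking the table of each node $x$ from a block $\beta_x(t)$. This block is $t_j$ if $x$ is a decision of $j$, and $b$ otherwise. We assume throughout that the resulting graph is acyclic for all $b\in B$ and $t\in B^N$. This is automatic if each decision has the same parents in all blocks, or if the blocks share a topological order. In a **Bayes-Nash equilibrium**, no type can raise her expected payoff by changing her rules.

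Let $d$ belong to $i$, and fix $b$. Write $Q(c,a)$ for the expected payoff of $(i,b)$ when she observes configuration $c$ at $d$ and takes action $a$. If $c$ has probability zero, mix every chance table and rule with weight $\varepsilon$ of the uniform distribution, and let $\varepsilon\to0$. The limit exists because the value is a bounded rational function of $\varepsilon$. The decision is **motivated** in $b$ if $Q(c,a)\ne Q(c,a')$ for some $c,a,a'$.

There are two natural ways to say that an observation matters, and we treat them together.

- In the **absolute reading**, which is the one described in [3], put $q=Q$.
- In the **relative reading**, let $q(c,a)$ be $Q(c,a)$ minus its average over actions. Only differences between actions then count.

A link $(b,d,v)$ **matters** if $q(c,\cdot)\ne q(c',\cdot)$ for some $c,c'$ that differ only at $v$. A profile is **WD** if every link it uses matters. Relative WD implies absolute WD. Unless we say otherwise, each statement below holds in both readings.

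As an example, take this version of the forecast game of [3]. Alice's decision $d_A$ has no parents, and Bob's decision $d_B$ observes only *Forecast*. Both utilities have parents *Weather* and $d_B$. Block $b_1$ has the further edge $d_A\to\textit{Forecast}$, while $b_2$ has $\textit{Weather}\to\textit{Forecast}$. In each block the forecast copies its parent, and it rains with probability $0.2$.

Bob earns 1 for taking an umbrella in rain or leaving it in sunshine. Alice earns 1 if he gets wet. All other payoffs are 0. Alice in $b_1$ gives probability $0.7$ to Bob being in $b_2$. Every other type is sure that both agents are in that type's own block.

**Proposition 1:** *In a WD equilibrium of this game, $d_A$ is motivated in $b_1$, although it has none of the four patterns as defined in [3].*

PROOF: Let Alice print "sun" in both blocks. Let Bob follow the forecast in $b_2$ and leave the umbrella in $b_1$. This is an equilibrium, and the one link it uses matters. Alice in $b_1$ expects $0.2$ from "sun" and $0.06$ from "rain."

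Direct effect requires a decision-free path to her utility, and there is none. Manipulation requires a directed path from $d_A$ to Bob's utility that avoids $d_B$, and neither block has one.

Signaling requires a node $C$ with a directed path to $d_A$, so $C=d_A$. It also requires a path from $C$ to Bob's utility that is not blocked by a set containing $d_B$. In $b_2$ there is no path at all, and in $b_1$ each has $d_B$ as a non-collider.

Revealing-denying requires a node $C$ with a directed path, in $b_1$, to a non-utility descendant of $d_A$. Thus $C\in\{d_A,\textit{Forecast},d_B\}$. It also requires a directed path from $C$ to Bob's utility that is not blocked by a set containing $d_B$. In both blocks, every such directed path contains $d_B$. □

Alice's influence on the forecast and Bob's reason for reading it lie in different graphs, so they cannot be joined into one path.

## 4. TRACING INFORMATION ACROSS BLOCKS

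Fix a set $L$ of links, a type $(i,b)$, a decision $d$ of $i$, and a utility node $U$ of $i$. Write $\mathrm{Pa}=\mathrm{Pa}_b(d)$ and $W=\mathrm{Pa}\cup\{d\}$. Let $Q_U$ and $q_U$ be the contributions of $U$ to $Q$ and $q$. For a scenario $t$, let $H_t$ be the graph in which each node $x$ takes its parents from block $\beta_x(t)$, except that decisions keep only their links in $L$. By acyclicity, no directed path leads from $d$ to $\mathrm{Pa}$.

A **funnel** of $t$ is a set $R$ of nodes with a root in $\mathrm{Pa}\cup\{U\}$, such that every other node of $R$ lies outside $W$ and has an $H_t$-child in $R$. In the relative reading, a funnel rooted at $U$ must also contain a child of $d$.

Let $A(t)$ be the union of the funnels of $t$. The **status** $s_x(t)$ of a node is $\beta_x(t)$ if $x\in A(t)$, and $\bot$ otherwise. A set $K$ of nodes is **closed** if

1. each funnel of each scenario lies inside $K$ or outside $K$, and
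2. the vectors $(s_x)_{x\in K}$ and $(s_x)_{x\notin K}$ are independent under $p_i^b$.

A node $v\in\mathrm{Pa}$ *touches* $K$ if $v\in K$ or, for some scenario $t$, it is an $H_t$-parent of a node of $K\cap A(t)$. It is **relevant** to $U$ if it touches every closed set containing $U$. These notions depend only on the frame and on $L$.

If $R$ is a union of funnels of $t$, let $E(R,t)$ be the set of scenarios $t'$ with $\beta_x(t')=\beta_x(t)$ for all $x\in R$. The funnels making up $R$ remain funnels throughout this event. Hence $E(R,t)$ is determined by the statuses in $R$. Moreover, for a block $\beta$, the event $\{s_x=\beta\}$ is a union of events $E(R,t)$ with $R$ a funnel containing $x$.

**Lemma 1:** *Let $c,c'$ be configurations of $\mathrm{Pa}$, and let $\Delta$ be the set of nodes where they differ.*

*(a) If no node of $\Delta$ is relevant to $U$, then $q_U(c,\cdot)=q_U(c',\cdot)$ in every game and for every profile using only $L$.*

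*(b) Otherwise, for any domains, this equality fails for some game and some profile using only $L$, with all chance tables and rules strictly positive.*

PROOF: (a) It suffices to change one irrelevant node $v$. By our limit convention, we may assume that all tables are positive. Choose a closed $K\ni U$ that $v$ does not touch, and fix an action.

In scenario $t$, a parent of a node of a funnel either lies in $W$ or can be added to that funnel. So nodes outside $A(t)\cup W$ sum out, and no unobserved variable occurs in remaining tables on both sides of $K$. The probability of $c$ is therefore a product $fg$, where $f$ comes from the tables in $K\cap A(t)$ and $g$ from those in $A(t)\setminus K$. If $U\in A(t)$, weighting by the payoff of $U$ gives $f_Ug$, with the same $g$.

The case $U\notin A(t)$ arises only in the relative reading, when $d$ has no directed path to $U$. Such a scenario contributes the same amount to every action, so we may put $f_U=0$ without changing $q_U$.

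As functions of $t$, the factors $f$ and $f_U$ depend only on the statuses in $K$, and $g$ depends only on the others. Thus
$$\frac{\mathbb E[f_Ug]}{\mathbb E[fg]}=\frac{\mathbb E[f_U]}{\mathbb E[f]}.$$
The right side does not involve the value of $v$, since $v$ does not touch $K$.

(b) We define a family of tables, assume that equality holds throughout it, and construct a closed set containing $U$ that no node of $\Delta$ touches.

*The tables.* For each non-utility node $x$, choose a map $\phi_x$ from its domain onto $\{1,-1\}$. Arrange that $\phi_x(c_x)=1$ for $x\in\mathrm{Pa}$ and $\phi_x(c'_x)=-1$ for $x\in\Delta$. Choose a positive distribution $\mu_x$ under which $\phi_x$ has mean zero. Let $a_\pm$ be actions with $\phi_d(a_\pm)=\pm1$.

A *term* is a triple $(x,\beta_x(t),S)$, where $t$ is a scenario, $x$ is $U$ or a non-utility node other than $d$, and $S$ is a set of $H_t$-parents of $x$. The term *mentions* the nodes of $S$, and also $x$ if $x\ne U$. Give each term a real variable $z$. In block $\beta$, give $x\ne U$ the table
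$$\mu_x\cdot\Big(1+\phi_x\sum_S z_{x,\beta,S}\prod_{y\in S}\phi_y\Big),$$
and let $U$ pay $\sum_S z_{U,b,S}\prod_{y\in S}\phi_y$. For small $z$ these probability tables are valid and positive. All other probability tables may be uniform.

Put $r(c)=Q_U(c,a_+)$ in the absolute reading, and $r(c)=\frac12\big(Q_U(c,a_+)-Q_U(c,a_-)\big)$ in the relative one. Define
$$Z=\frac{\Pr(c)}{\prod_{x\in\mathrm{Pa}}\mu_x(c_x)},\qquad Y=Z\,(1+r(c)).$$

Let $M$ be a set of terms with at most one at each node, and let $z^M$ be the product of their variables. Call $M$ *even* if it mentions each node outside $W$ an even number of times. Call it *admissible* if it is even and, in the relative reading, mentions $d$ an odd number of times whenever it has a term at $U$. Expanding the product of the tables and summing over unobserved nodes gives
$$Y=\sum_M\kappa(M)z^M.$$
Here $\kappa(M)=0$ unless $M$ is admissible. If it is, $\kappa(M)$ is the probability that $\beta_x(t)=\beta$ for all $(x,\beta,S)\in M$. The polynomial $Z$ is the part of $Y$ with no term at $U$.

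*Some monomials of $Y$.* Let $R$ be a union of funnels of $t$. Let every node of $R\setminus(\mathrm{Pa}\cup\{U\})$ pick one child in $R$. In the relative reading, if $U\in R$, let $d$ also pick one. Form $M(R,t)$ by taking, at each $x\in R$, the term $(x,\beta_x(t),S)$ in which $S$ is the set of nodes that picked $x$. This set is admissible, and its coefficient is $\Pr(E(R,t))>0$.

If $R$ is a single funnel, no nonempty proper subset of $M(R,t)$ is even. Indeed, an even subset contains the term of a non-root node exactly when it contains the term of that node's pick, and successive picks lead to the root.

Some funnel contains $U$, since otherwise $\{U\}$ would be closed and untouched. So $Y$ involves a variable at $U$.

*Factorization.* Let $*$ be the substitution that negates the variable of each term mentioning an odd number of nodes of $\Delta$. Replacing $c$ by $c'$ turns $Y,Z$ into $Y^*,Z^*$. Suppose that $r(c)=r(c')$ for all small $z$. Then $YZ^*=Y^*Z$ as polynomials.

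The polynomial $Y$ has constant term 1, and total degree at most one in the variables of any one node. Its irreducible factors therefore involve disjoint sets of nodes. Let $F$ be the factor involving $U$, scaled to have constant term 1, and let $K$ be the set of nodes it involves. Neither $Z$ nor $Z^*$ involves $U$, so unique factorization gives $F=F^*$. Writing $M_K$ for the terms of $M$ at nodes of $K$, we also have
$$F=\sum_{M=M_K}\kappa(M)z^M,\qquad \kappa(M)=\kappa(M_K)\,\kappa(M\setminus M_K).\tag{1}$$

*$K$ is closed.* Apply (1) to $M(R,t)$ for a funnel $R$. Both parts must be even, so one is empty. Hence $R$ lies inside $K$ or outside it.

Next let $R\subseteq K$ be a union of funnels of $t$, and let $R'$, disjoint from $K$, be a union of funnels of $t'$. The set $M(R,t)\cup M(R',t')$ is admissible, and (1) says that $E(R,t)$ and $E(R',t')$ are independent.

Each of these two families of events, with the empty event added, is closed under intersection. For if $t''\in E(R_1,t_1)\cap E(R_2,t_2)$, the intersection equals $E(R_1\cup R_2,t'')$. The algebras generated by the two families are therefore independent. They determine the statuses inside and outside $K$, respectively.

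*No node of $\Delta$ touches $K$.* Since $F=F^*$, each monomial of $F$ mentions $\Delta$ an even number of times. If $v\in\Delta\cap K$, then $M(\{v\},t)$ violates this. So $\Delta\cap K=\emptyset$. If $v\in\Delta$ is a parent of a node $x$ in a funnel $R\subseteq K$ of $t$, add $v$ to the set $S$ of the term at $x$ in $M(R,t)$. The result is a monomial of $F$ that mentions $\Delta$ exactly once, which is again impossible.

Thus no node of $\Delta$ is relevant, contrary to the hypothesis. □

For independent beliefs, relevance is a matter of connectivity. Call agent $j$ *uncertain* if $p_{ij}^b$ is not a point mass.

**Lemma 2:** *Let $p_i^b$ be independent. Join two nodes if they share a funnel, or if each lies in some funnel and both are decisions of the same uncertain agent. Then $v$ is relevant to $U$ exactly when it touches the connected component $K$ of $U$.*

PROOF: No funnel crosses the boundary of $K$. The statuses on either side are determined by the blocks of the uncertain agents who own nodes in funnels on that side. These two sets of agents are disjoint, so $K$ is closed.

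Now suppose that funnels $R$ of $t$ and $R'$ of $t'$ contain decisions of the same uncertain agent. The events $E(R,t)$ and $E(R',t')$ have positive probability, and each fixes some coordinates of the scenario, including that agent's. They are therefore disjoint or strictly positively correlated, so no closed set separates $R$ from $R'$. It follows that every closed set containing $U$ contains $K$. □

We now let $L$ vary. Let $\Phi(L)$ be the set of links $(b,d,v)$ such that, under $L$, the node $v$ is relevant to some utility of the owner of $d$.

The map $\Phi$ is monotone. If $L\subseteq L'$, a witness from Lemma 1(b) with $\Delta=\{v\}$ that uses only $L$ also uses only $L'$, so $v$ is relevant under $L'$ by Lemma 1(a). Iterating $\Phi$ from the set of all links therefore reaches a fixed point $L^*$, which contains every $L$ with $L\subseteq\Phi(L)$. We call the links in $L^*$ **live**, and the graphs $H_t$ built from $L^*$ **live graphs**.

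## 5. SIX REASONING PATTERNS ACROSS BLOCKS

Let $d$ be a decision of $i$ in block $b$. A **channel** is a directed path from $d$ to a utility of $i$ that lies in the live graph of one scenario $t$ of $(i,b)$ and contains another decision. Let $d'$ be the first such decision and $v$ its predecessor on the path. Let $j$ own $d'$, and put $b'=t_j$. We allow $j=i$ and $v=d$.

The channel is **recognized** if block $b'$ also has a directed path $\rho$ from $d$ to $v$ with no decision after $d$. An **explanation** is a path $\tau$ from $v$ to a utility of $j$, in the live graph of some scenario of $(j,b')$, that is not blocked by $\{d'\}\cup(\mathrm{Pa}_{b'}(d')\setminus\{v\})$. Given $\rho$ and $\tau$, the **route** follows $\rho$ until it first meets $\tau$, and then follows $\tau$ to the utility. It shows how the responder connects $d$ with his own payoff.

1. $d$ has **direct effect** if block $b$ has a directed path from $d$ to a utility of $i$ through no other decision.
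2. $d$ has **manipulation** if some channel has a directed route.
3. $d$ has **signaling** if some channel has a route whose first edge points into $d$.
4. $d$ has **revealing-denying** if some channel has a route whose first edge points out of $d$ and which contains a collider.
5. $d$ has **forgery** if some channel is not recognized. The agent affects the responder's evidence by a means that is missing from his model.
6. $d$ has **reputation** if some channel has no explanation. Within each of the responder's scenarios, $v$ says nothing about his payoff. It matters only as evidence about which blocks the agents occupy.

A decision with one of these patterns is **effective** in $b$. This is a property of the frame. Below, "almost every" refers to Lebesgue measure on tables.

**Theorem 1:** *Fix a frame and the domains of its nodes.*

*(a) In every game, a WD profile uses only live links, and every decision that it motivates is effective.*

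*(b) In almost every game, almost every profile using only live links is WD and motivates exactly the effective decisions. At every configuration of an effective decision, all actions have different values. Moreover, whenever a rule differs at two configurations $c,c'$, we have $q(c,\cdot)\ne q(c',\cdot)$.*

*Furthermore, each of the six patterns is, in some frame, the only pattern of a decision motivated under a WD profile.*

PROOF: We first note that
$$d\text{ is effective in }b\iff\text{some live graph of }(i,b)\text{ has a directed path from }d\text{ to a utility of }i.\tag{2}$$
Every pattern supplies such a path. Conversely, such a path gives direct effect or is a channel. A channel that gives neither forgery nor reputation has a route. If the route's first edge points into $d$, we have signaling. Otherwise the route is directed or has a collider, which gives manipulation or revealing-denying.

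(a) Let $L$ be the set of links used by a WD profile. Each of them matters, so Lemma 1(a) gives $L\subseteq\Phi(L)$. Hence $L\subseteq L^*$. If $d$ is not effective, then by (2) its action affects its owner's payoff in no scenario. The action also leaves the posterior over scenarios unchanged. Both facts survive the $\varepsilon$-mixing, so $d$ is not motivated.

(b) Take as parameters all chance tables, all utility tables, and all rules on live links. Where the probabilities are positive, each $Q(c,a)$ is a rational function of these parameters.

Suppose that $c,c'$ differ at a live parent. That parent is relevant to some utility $U$. Set the other utilities to zero and apply Lemma 1(b). It shows that some coordinate of $q(c,\cdot)-q(c',\cdot)$ is not identically zero.

Next let $d$ be effective, with a path $d=x_0\to\dots\to x_m=U$ in scenario $t$, and let $a\ne a'$. Use the tables of Lemma 1 with $\phi_d(a)=1$ and $\phi_d(a')=-1$. Give the value $z$ to the variables of the terms $(x_k,\beta_{x_k}(t),\{x_{k-1}\})$. Set all other variables and utilities to zero. At every $c$ we obtain
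$$Q(c,a)-Q(c,a')=2z^m\Pr\big(E(\{x_1,\dots,x_m\},t)\big),\tag{3}$$
so this difference is not identically zero either.

Finitely many nonzero rational functions vanish only on a null set. Outside that set, all the inequalities just considered hold together. A rule can differ only at configurations that differ at a live parent, so the profile is WD and has the stated properties. Part (a) shows that no other decision is motivated. Fubini's theorem gives the stated order of quantifiers.

For the last assertion, it suffices by (b) to exhibit decisions with exactly one pattern. Agent $i$ owns $d$ and $U_i$, and agent $j$ owns $d'$ and $U_j$. The single edge $d\to U_i$ gives direct effect. The next three examples have one block, the edges $d'\to U_i$ and $d'\to U_j$, and the further edges below.

| Pattern | Further edges | Only route |
|---|---|---|
| Manipulation | $d\to d'$, $d\to U_j$ | $d\to U_j$ |
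| Signaling | $C\to d\to d'$, $C\to U_i$, $C\to U_j$ | $d\leftarrow C\to U_j$ |
| Revealing-denying | $d\to X\to d'$, $C\to X$, $C\to U_j$ | $d\to X\leftarrow C\to U_j$ |

With all links present, each decision here has a directed path to its owner's utility. Each observed node is a parent of that utility or shares the unobserved parent $C$ with it. So all links are live, by Lemma 2.

For forgery, take the forecast game. Bob's link is not live in $b_1$, where *Weather* and his utility form an untouched closed set. It is live in $b_2$, by (a). Alice's only channel is therefore unrecognized, and it has an explanation through *Weather*.

For reputation, take blocks 0 and 1 with the same graph and uniform beliefs. Agent $i$ has a second decision $e$. The edges are $d\to d'$, $d\to e$ and $d'\to e$, and both utilities have parents $d',e$. At $e$, the set $\{U_i\}$ is closed and $d$ does not touch it, so $d\to e$ is live in neither block.

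In block $\beta$, let $U_i=\mathbf 1[d'=\beta]+\mathbf 1[e=\beta]$ and $U_j=\mathbf 1[d'=e]$. Let $i$ play $d=e=\beta$, and let $j$ copy $d$. This profile is WD, so $d\to d'$ is live. The resulting channels are recognized, since $v=d$. They have no explanation, because every path from $d$ to $U_j$ in a live graph passes through $d'$ as a non-collider. □

The theorem makes the patterns an exact test. A decision without one is never motivated under WD play, and a decision with one can be motivated in almost every game. The same holds if actions are compared before $c$ is observed. A difference in average value implies a difference at some $c$, and (3) survives averaging over $c$.

With a single block, every channel is recognized. Every channel then also has an explanation, by Lemma 1(b) and the soundness of d-separation. Only the four familiar patterns remain.

## 6. USING THE PATTERNS TO ANALYZE GAMES

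A WD profile need not be rational. We therefore ask what the patterns say about equilibrium play.

**Theorem 2:** *(a) If all agents have perfect recall in all blocks, every game has a Bayes-Nash equilibrium that uses only live links and is uniform at every decision that is not effective.*

*(b) In the relative reading, every frame carries a game with a WD Bayes-Nash equilibrium that motivates exactly the effective decisions. If each agent has one decision, this equilibrium prescribes optimal actions at all configurations, including those of probability zero.*

PROOF: (a) The profiles described form a compact convex set. Let $Q_\varepsilon$ be the values after $\varepsilon$-mixing. Map each profile to the one that plays $a$ at $c$ with probability proportional to $\exp(Q_\varepsilon(c,a)/\varepsilon)$. This map is continuous and depends only on differences between actions. It preserves the set, by Lemma 1(a), the identity $\Phi(L^*)=L^*$, and (2). Brouwer's theorem gives a fixed point.

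After $\varepsilon$-mixing, each rule of the fixed point is within $O(\varepsilon)$ of optimal at every configuration. Replace a type's rules by arbitrary ones, one at a time, from her first decision to her last. By perfect recall, her earlier rules do not affect $Q_\varepsilon$ at the configurations still reached. Each replacement therefore gains at most $O(\varepsilon)$. Expected payoffs are continuous in the tables, so any limit point as $\varepsilon\to0$ is an equilibrium.

(b) Start from a game and profile with positive tables and the properties in Theorem 1(b). For each type $k=(i,b)$, let $D_k$ consist of the decisions of $i$ and all nodes reachable from them in the union of her live graphs.

In the new game, a non-utility node holds a main value $x$, and a *shadow* $x^k$ for each $k$ such that the node lies in $D_k$. For other $k$, put $x^k=x$. Consider an old chance table or rule $\theta$ with inputs $y$, where a rule's inputs are its live parents. The new table draws $x$ from $\theta(\cdot\mid y)$. Each shadow $x^k$ copies $x$ if $y^k=y$, and is otherwise drawn afresh from $\theta(\cdot\mid y^k)$. Each utility $U$ of type $k$ now pays
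$$U(y)-U(y^k)-\lambda\,\mathbf 1[y\ne y^k].$$
Choose $\lambda$ so large that no payoff is positive. Under the new profile all shadows agree with the main values, and every type receives 0. The profile is therefore an equilibrium, and it uses only live links.

Consider a decision of type $k$ and a configuration whose main values and shadows all equal an old configuration $c$. It has positive probability. Let the action have $k$-shadow $a'$ and all other entries $a$. In every scenario of $k$, the main values then follow the old tables with action $a$. The $k$-shadows follow them with action $a'$, because $D_k$ is closed under taking children. The value of this action is thus
$$Q(c,a)-Q(c,a')-\lambda h(c,a,a'),$$
where $h$ does not depend on $\lambda$. If $a=a'$, the value is 0.

At an effective decision, $Q(c,a)-Q(c,a')$ is nonzero for $a\ne a'$. For a live link, some such difference changes when only that parent changes; this is where we use the relative reading. Each of these finitely many inequalities persists in the new game for all but at most one value of $\lambda$. Avoiding those values, we obtain a WD equilibrium that motivates every effective decision. By Theorem 1(a), it motivates no others.

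Finally, suppose that each agent has one decision. The union of the live graphs of $k$ is then acyclic, since a simple cycle would occur under a single assignment of blocks. So $D_k$ contains neither a parent of her decision nor an ancestor of one in this union. At any configuration, her rule makes the $k$-shadow agree with the main value. The agreement persists throughout $D_k$ with conditional probability tending to 1 as $\varepsilon\to0$. She therefore receives the maximal value 0. □

Part (b) shows that all six patterns are needed even if only equilibria are considered. It enlarges the domains and relies on ties between actions. When agents have several decisions, we do not claim optimality off the equilibrium path.

We turn to computation. In [3], the polynomial algorithm of [1] is proposed for games with several blocks. Unless P = NP, no polynomial algorithm identifies exactly the decisions that can be motivated.

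**Theorem 3:** *For frames with independent beliefs, given by their marginals, deciding whether a decision is effective is NP-complete. It is NP-hard even with two blocks, uniform beliefs, perfect recall, and at most two decisions per agent. For any fixed number of agents it takes polynomial time.*

PROOF: A certificate lists a set $L$ of links. For each link it gives a chain of funnels, with their scenarios, that establishes relevance under $L$ by Lemma 2. This proves $L\subseteq\Phi(L)$, and hence $L\subseteq L^*$. It also gives a scenario and a path as in (2) that uses only $L$. So the problem is in NP.

Each type has at most $|B|^{|N|-1}$ scenarios. In each one, the largest funnel with a given root, if there is one, is found by backward search. For fixed $|N|$, Lemma 2 thus computes $\Phi$ in polynomial time. Each iteration before reaching $L^*$ deletes a link, and (2) is then a reachability test.

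For hardness, take a CNF formula with clauses $1,\dots,m$. Block 0 has a parentless decision $g_0=d$ of agent $i$, chance nodes $g_1,\dots,g_m$, and an edge $g_m\to U_i$. For each literal occurrence in clause $k$, add a separate directed chain from $g_{k-1}$ through a chance node to $g_k$.

For each pair of complementary occurrences in different clauses, create an agent $j$ with decisions $e_j,f_j$, and chance nodes $x_j,y_j,o_j$. Insert $x_j\to e_j$ into the earlier chain and $y_j\to f_j$ into the later one. Add $o_j\to x_j$, and let $f_j$ also observe $o_j,x_j,e_j$. In block 0, the utility $U_j$ has parent $o_j$, and in the relative reading also $e_j$.

In block 1, chance nodes have no parents and each $U_j$ has parents $y_j,f_j$. All other nodes keep their parents. All beliefs are uniform. The live links of $j$ are as follows.

- In block 0, the link $x_j\to e_j$ is live, because the funnels $\{o_j,x_j\}$ and $\{o_j,U_j\}$ meet.
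- In block 0, no parent of $f_j$ except possibly $o_j$ is live. In the absolute reading, $\{U_j\}$ is closed and only $o_j$ touches it. In the relative reading, $U_j$ lies in no funnel.
- In block 1, the only live parent of $f_j$ is $y_j$, since $\{U_j\}$ is a closed funnel.
- In block 1, the decision $e_j$ has no live parent, since $\{U_j,f_j,y_j\}$ is closed and $x_j$ does not touch it.

Hence a directed path from $d$ to $U_i$ in a live graph of $(i,0)$ traverses one whole chain for each clause. Passing $e_j$ requires $t_j=0$, and passing $f_j$ requires $t_j=1$. Some scenario admits such a path exactly when one can choose an occurrence from each clause with no two complementary. By (2), $d$ is effective in block 0 exactly when the formula is satisfiable. □

## 7. CONCLUSION & FUTURE WORK

Disagreement and uncertainty about the game give agents two further reasons to care about their actions. They can alter evidence in ways that others do not suspect, and they can influence what others infer about types. For finite games whose blocks combine without cycles, these two patterns and the revised four characterize the decisions that WD play can motivate. In the relative reading they also characterize those that a WD Bayes-Nash equilibrium can motivate.

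Two questions remain open here: the equilibrium characterization in the absolute reading, and the characterization for sequentially rational agents with several decisions.
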